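\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Fz}{\mathbf{F}_{\varepsilon_0}}
\newcommand{\pred}{\mathrm{pred}}

\begin{document}

\title{A Trichotomy for Opacity Control under Insertion, Deletion and Replacement Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a supervisor can keep a discrete event system opaque to a user who knows both the supervisor and the attack on the sensors. The supervisor sees all events, nonblockingness is not required, and the system may have secure events. We classify every fixed attack made of single-event insertions, deletions and replacements. The answer depends on the sets of readings that the transitions can produce. If one set is covered by others, none of which contains it, the control problem is undecidable. Otherwise it is decidable, finite-state supervisors suffice, and the maximally permissive supervisor is computable. The decidable case splits in two. If no set strictly contains another, exponential space is enough. If one does, the problem is $\Fz$-hard, so no algorithm for it can be proved to terminate in Peano arithmetic. A single event that may be lost, or misread as a second event, already has this effect.

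{\bf Keywords:} Discrete event systems, opacity, sensor attacks, supervisory control, decidability, well-quasi-orders
\end{abstract}

\section{Introduction}

A discrete event system (DES) is opaque if whatever a user observes during a secret behavior could also have come from a non-secret one \cite{lin}. Attacks on sensors change what is observed, and hence whether opacity holds. Zheng, Liu, Shu and Lin \cite{source} study this effect in the ALTER model \cite{alter}, where a transition may be reported as any string of its attack language. They define $W$-$CA$-opacity for a user who knows the attack, reduce its verification to that of classical opacity, and leave information control under attacks for future work. Verification under communication losses and delays is treated in \cite{yang}.

The usual way to obtain opacity is supervisory control. If the user does not know the supervisor, opacity is a safety specification \cite{tong}. If the user does know it, the problem is circular: disabling a behavior may remove the only cover of some secret. Dubreil, Darondeau and Marchand \cite{ddm} resolve this for a user who observes a natural projection and sees no more than the supervisor, all controllable events being visible to the supervisor. The supremal solution is then regular and computable. With several users it can be non-regular \cite{badouel}. Related synthesis problems are undecidable when an arbitrary rational indistinguishability relation is part of the input \cite{bmp}. A recent account of the area is given in \cite{cui}. These results do not say what happens for one user and a given nondeterministic attack, not even for a sensor that occasionally loses an event.

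In this paper, we settle the control problem for strong $W$-$CA$-opacity, with a fully observing supervisor, for all attacks that insert, delete or replace single events. In contrast with verification, control does not in general reduce to the attack-free case. Exactly three situations occur, and a simple test on the attack tells them apart. In the first, the problem is essentially the classical one. In the second, it is decidable but lies beyond every time bound that is provably total in Peano arithmetic. In the third, it is undecidable. The attack of the running example of \cite{source} belongs to the second situation, and it moves to the third if some of its attackable transitions are protected.

Decidability rests on a finite-state property that we derive from Laver's theorem on infinite trees \cite{laver}. The idea of using a tree theorem in this way has a precedent in the modal logics with expanding domains of \cite{gabelaia}. The lower bound adapts the scheme, known from lossy and priority channel systems \cite{hss}, of computing a fast-growing function and then its inverse. Our systems have neither channels nor counters, so the main task is to make opacity itself compare ordinals.

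Section \ref{s2} gives the background and Section \ref{s3} states the classification. Sections \ref{s4}, \ref{s5} and \ref{s6} prove decidability, undecidability and the lower bound. Section \ref{s7} concludes.

\section{Background}\label{s2}

\subsection{Supervisory control}

A DES is a deterministic finite automaton
$$G=(Q,\Sigma,\delta,q_0,Q_J,Q_K).$$
We identify a string $s\in L(G)$ with its sequence of transitions and write $\delta(s)$ for the state it reaches. The languages $J$ and $K$ consist of the strings that reach $Q_J$ and $Q_K$.

Let $\Sigma_{uc}\subseteq\Sigma$ be the uncontrollable events. A language $L\subseteq L(G)$ is controllable if $L\Sigma_{uc}\cap L(G)\subseteq L$. For supervisors that see all events, the closed-loop languages are the nonempty prefix-closed controllable ones, and those of finite-state supervisors are the regular ones among them. The largest prefix-closed controllable sublanguage of a regular language is regular and computable \cite{cl}. Below, ``observable'' always refers to the user.

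\subsection{Sensor attacks}

\begin{definition}
An \emph{edit attack} $\A=(\Delta,I,\B)$ consists of a finite alphabet $\Delta$, a set $I\subseteq\Delta$ of insertable symbols, and a family $\B$ of nonempty subsets of $\Delta\cup\{\eps\}$. The set $O=I\cup\{\eps\}$ belongs to $\B$, and every member of $\B$ that contains $\eps$ contains $O$.
\end{definition}

In a DES under $\A$, each transition has a \emph{type}, its set of possible readings. An unobservable transition has type $O$. A transition labeled by a \emph{secure} event $\sigma$, that is, an observable event outside $\Delta$, has type $\{\sigma\}$. Any other transition has a type in $\B$, specified with the DES. A string $s$ with types $B_1,\dots,B_n$ has the observations
\begin{equation}\label{phi}
\Phi^a(s)=O^*B_1O^*\cdots O^*B_nO^*,
\end{equation}
and $\Phi^a(L)=\bigcup_{s\in L}\Phi^a(s)$.

The last clause of the definition is only a normalization, since adding $I$ to a type that contains $\eps$ does not change (\ref{phi}). For $I=\emptyset$, this is the ALTER model with the types as attack languages. In general, the attack languages are $BI^*$, and a start event with attack language $I^*$ accounts for initial insertions.

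\subsection{Well-quasi-orders and fast-growing complexity}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has terms $x_i\le x_j$ with $i<j$. Every infinite sequence then has an infinite nondecreasing subsequence. Every subset lies above finitely many of its elements, and descending chains of downward-closed sets stabilize. Finite products of wqos are wqos. We use two classical theorems.
\begin{itemize}
\item (Higman \cite{higman}) The words over a finite alphabet form a wqo under the scattered subword order.
\item (Laver \cite{laver}) Let $T_1,T_2,\dots$ be rooted trees, possibly infinite, with labels from a finite set, in which each node has finitely many ancestors. For some $i<j$ there is a map $T_i\to T_j$ that preserves labels and the ancestor order.
\end{itemize}

Let $\omega_0=1$ and $\omega_{m+1}=\omega^{\omega_m}$. The Hardy functions are given by $H^0(x)=x$, $H^{\alpha+1}(x)=H^\alpha(x+1)$ and $H^\lambda(x)=H^{\lambda[x]}(x)$. Here $(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta(x+1)$, and $(\gamma+\omega^{\lambda})[x]=\gamma+\omega^{\lambda[x]}$ for a limit $\lambda$. Put
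$$h(m)=H^{\omega_m}(m).$$
Given $m$ and a deterministic Turing machine that halts on the blank tape within $h(m)$ steps, deciding whether it accepts is hard for the class $\Fz$ \cite{schmitz}. The functions provably total in Peano arithmetic are those of the fast-growing hierarchy below $\eps_0$ \cite{fw}. By the strictness of the complexity hierarchy \cite{schmitz}, none of them bounds the running time of an algorithm for an $\Fz$-hard problem.

\section{Opacity control under sensor attacks}\label{s3}

\begin{definition}
A \emph{solution} for a DES $G$ under $\A$ is a nonempty prefix-closed controllable language $L\subseteq L(G)$ such that
$$\Phi^a(L\cap J)\subseteq\Phi^a(L\cap K).$$
The \emph{control problem} for $\A$ asks whether a given DES under $\A$ has a solution.
\end{definition}

The inclusion is strong $W$-$CA$-opacity \cite{source} of the closed loop. Let $L^\uparrow$ be the union of all solutions. If it is nonempty, it is itself a solution, the language of the maximally permissive supervisor.

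\begin{definition}
A \emph{fork} of $\A$ consists of $B,B_1,\dots,B_k\in\B$ such that $B\subseteq B_1\cup\dots\cup B_k$ and $B\not\subseteq B_i$ for all $i$. A \emph{nested pair} consists of $B,B'\in\B$ with $B\subsetneq B'$.
\end{definition}

\begin{example}
In the running example of \cite{source}, the event $c$ may be read as $f$, and $f$ also occurs as an ordinary event. Thus $I=\emptyset$ and $\B=\{O,\{f\},\{c,f\}\}$. There is a nested pair but no fork. If some $c$-transitions cannot be altered, the type $\{c\}$ is added, and $\{c,f\}\subseteq\{c\}\cup\{f\}$ is a fork.
\end{example}

\begin{example}
Suppose that the events of $I$ can be inserted and those of $D\subseteq\Delta$ can be deleted. Besides $O$, the types are $\{\sigma\}\cup O$ for $\sigma\in D$ and $\{\sigma\}$ for $\sigma\notin D$. There is never a fork, and there is a nested pair if and only if $D\ne I$. On the other hand, if $I=\emptyset$ and $a$ can be lost on some transitions but not on others, then $\{a,\eps\}\subseteq\{a\}\cup O$ is a fork.
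\end{example}

\begin{theorem}\label{main}
Let $\A$ be a fixed edit attack.
\begin{enumerate}
\item If $\A$ has no fork, the control problem and membership in $L^\uparrow$ are decidable. If a solution exists, a regular one exists and can be computed. Moreover:
\begin{enumerate}
\item If $\A$ has no nested pair, $L^\uparrow$ is regular and the control problem is decidable in exponential space.
\item If $\A$ has a nested pair, $L^\uparrow$ need not be regular and the control problem is $\Fz$-hard.
\end{enumerate}
\item If $\A$ has a fork, the control problem is undecidable, and so is the existence of a regular solution.
\end{enumerate}
\end{theorem}

\section{Control under attacks without forks}\label{s4}

In this section, $\A$ has no fork.

\subsection{Ordering the strings}

For sequences of transitions, write $s\le s'$ if their sequences of types can be padded with copies of $O$ to a common length so that each type of $s$ is contained in the corresponding type of $s'$. This relation is compatible with concatenation. By cutting the alignment, we also obtain
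\begin{equation}\label{cut}
s_1s_2\le s'\ \Rightarrow\ s'=s_1's_2'\text{ with }s_1\le s_1',\ s_2\le s_2'.
\end{equation}
Let $W_N$ be the set of strings of $L(G)$ with at most $N$ transitions whose types omit $\eps$.

\begin{lemma}\label{order}
For $s\in L(G)$ and $L\subseteq L(G)$, we have $\Phi^a(s)\subseteq\Phi^a(L)$ if and only if $s\le s'$ for some $s'\in L$. In particular, $\le$ is a quasi-order. Each $W_N$ is prefix-closed, upward closed in $L(G)$, and a wqo.
\end{lemma}

\begin{IEEEproof}
Clearly $s\le s'$ implies $\Phi^a(s)\subseteq\Phi^a(s')$. For the converse, note that each type $B$ has an element $\mu(B)$ such that every type containing $\mu(B)$ contains $B$. Otherwise $B$ would be covered by types that do not contain it.

Let $s$ have types $B_1,\dots,B_n$, and suppose that $t=\mu(B_1)\cdots\mu(B_n)$ lies in $\Phi^a(s')$. Pad the types of $s'$ to $C_1,\dots,C_r$ so that $t=c_1\cdots c_r$ with $c_j\in C_j$. Align the nonempty factors of these two factorizations. If $\mu(B_i)$ is aligned with $c_j$, then $B_i\subseteq C_j$. If $\mu(B_i)=\eps$, then $B_i\subseteq O$, and if $c_j=\eps$, then $O\subseteq C_j$. These positions are aligned with new copies of $O$. Hence $s\le s'$.

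If $s\le s'$, each type of $s'$ that omits $\eps$ is aligned with a type of $s$ that omits $\eps$. So $W_N$ is upward closed, and it is clearly prefix-closed. By Higman's theorem, an infinite sequence in $W_N$ has a term $s$ that is a subword of a later term $s'$ with equally many such transitions. The remaining transitions of $s'$ have types containing $O$, so $s\le s'$.
\end{IEEEproof}

Let $L_0=L(G)$, and let $L_{n+1}$ be the largest prefix-closed controllable sublanguage of
$$\{s\in L_n: s\in J\Rightarrow\Phi^a(s)\subseteq\Phi^a(L_n\cap K)\}.$$
Since $\Phi^a$ is a rational relation, each $L_n$ is regular and computable. By induction, every solution is contained in every $L_n$. The sequence need not become stationary. We show that a finite-state supervisor can nevertheless be extracted from it.

Let $X=\{(s,n):s\in L_n\}$. A relation on $X$ is a \emph{simulation} if, whenever it relates $(r,m)$ to $(s,n)$,
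\begin{itemize}
\item $\delta(r)=\delta(s)$, and
\item for each $r'\in L_m$ with $r\le r'$, there is $s'\in L_n$ with $s\le s'$ such that it relates $(r',m)$ to $(s',n)$.
\end{itemize}
The largest simulation $\preceq$ is a quasi-order. We write $[s,n]$ for the equivalence class of $(s,n)$.

\begin{lemma}\label{sim}
The relation $\preceq$ is a wqo. For each $N$, the pairs $(s,n)\in X$ with $s\in W_N$ fall into finitely many classes.
\end{lemma}

\begin{IEEEproof}
Let $T(r,m)$ be the tree of finite chains $r=r_0\le\dots\le r_j$ in $L_m$, ordered by extension. Write $\bar x$ for the last term of a chain $x$, and label $x$ by $\delta(\bar x)$. In an infinite sequence in $X$, Laver's theorem gives a pair $(r,m)$ and a later pair $(s,n)$ with $\delta(r)=\delta(s)$, together with a map $f:T(r,m)\to T(s,n)$.

For each node $x$, relate $(\bar x,m)$ to all $(s',n)\in X$ with $s'\le\overline{f(x)}$ and $\delta(s')=\delta(\bar x)$. This is a simulation: if $\bar x\le r'\in L_m$, answer with the last term of the image of the child $(x,r')$. It relates $(r,m)$ to $(s,n)$. So $\preceq$ is a wqo.

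Next, for pairs in $X$,
\begin{equation}\label{anti}
r\le s,\ m\le n,\ \delta(r)=\delta(s)\ \Rightarrow\ (s,n)\preceq(r,m).
\end{equation}
Indeed, these pairs form a simulation, because $s'\in L_n$ with $s\le s'$ can be answered by $s'\in L_m$ itself. Suppose that infinitely many inequivalent pairs had their strings in $W_N$. Since $W_N\times\mathbb N$ is a wqo, infinitely many of them would form a nondecreasing sequence with a constant state. By (\ref{anti}) this sequence would be strictly descending for $\preceq$, which is impossible.
\end{IEEEproof}

\subsection{Finite-state supervisors}

\begin{proposition}\label{finite}
Every $s_0\in\bigcap_nL_n$ belongs to a regular solution.
\end{proposition}

\begin{IEEEproof}
Let $C_N$ be the set of classes that contain pairs $(s,n)$ with $s\in W_N$ for infinitely many $n$. These sets are finite and increase with $N$. By Lemma \ref{sim}, we can fix $N$ such that $s_0\in W_N$ and every class in $\bigcup_iC_i$ lies above a class in $C_{N-1}$.

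There is $n_0$ such that, for all $n\ge n_0$ and $r\in L_n\cap W_N$:
\begin{enumerate}
\item[(i)] $[r,n]\in C_N$;
\item[(ii)] if $r\in J$, then $r\le r'$ for some $r'\in L_n\cap K$.
\end{enumerate}
Property (i) follows from the finiteness in Lemma \ref{sim}. For (ii), let $D_n$ be the set of strings of $W_N$ that lie below a string of $L_n\cap K$. These downward-closed sets decrease, so $D_{n-1}=D_n$ for large $n$. By Lemma \ref{order}, $L_n\cap W_N\cap J\subseteq D_{n-1}$.

Define a nondeterministic automaton $G_N$ with state set $C_N$ and all states accepting. It has
\begin{itemize}
\item initial states $[\eps,n]$ for $n\ge n_0$;
\item transitions $[r,n]\xrightarrow{\sigma}[r\sigma,n]$ for $n\ge n_0$ and $r\sigma\in L_n\cap W_N$;
\item silent moves from $c$ to each $c'\preceq c$.
\end{itemize}
Each class determines a state of $G$, and runs of $G_N$ project to runs of $G$. So $L=L(G_N)$ is a prefix-closed sublanguage of $L(G)$, and it contains $s_0$.

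\emph{Controllability.} Let $s$ lead $G_N$ to $c$, and let $s\sigma\in L(G)$ with $\sigma\in\Sigma_{uc}$. Move silently to a class $[r,n]\preceq c$ with $r\in W_{N-1}$ and $n\ge n_0$. Then $r\sigma\in L_n\cap W_N$, so $s\sigma\in L$.

\emph{Opacity.} We prove the following by induction on the run.
\begin{quote}
$(*)$ Let $s$ lead $G_N$ to $c$. Let $n\ge n_0$, and let $r\le r'$ in $L_n\cap W_N$ with $[r,n]\preceq c$. Then some $s'\ge s$ leads $G_N$ to $[r',n]$.
\end{quote}
It suffices to prove $(*)$ for one pair $(r,n)$ with $[r,n]=c$ and all $r'$. For any other pair, use the definition of $\preceq$ and the upward closure of $W_N$, and finish with a silent move.

If $c=[\eps,n]$ is initial and $s=\eps$, take $s'=r'$. Silent moves clearly preserve $(*)$. Now let $s$ lead to $[r,n]$, and take the transition to $[r\sigma,n]$. By (\ref{cut}), a string of $L_n\cap W_N$ above $r\sigma$ has the form $r'w$, where $r\le r'$ and $w$ lies above the last transition of $r\sigma$. By induction, some $s'\ge s$ leads to $[r',n]$. All prefixes of $r'w$ are in $L_n\cap W_N$, so $s'w$ leads to $[r'w,n]$. Also $s\sigma\le s'w$. This proves $(*)$.

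Finally, a string $s\in L\cap J$ leads to a class $[r,n]$ with $r\in W_N\cap J$ and $n\ge n_0$. By (ii) and $(*)$, it lies below a string of $L\cap K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}, part 1 except 1b]
By Proposition \ref{finite}, $L^\uparrow=\bigcap_nL_n$, and this is the union of the regular solutions. One can decide whether a given regular language is a solution. To decide whether $s\in L^\uparrow$, search in parallel for an $n$ with $s\notin L_n$ and for a regular solution containing $s$. Exactly one search succeeds. The control problem is the case $s=\eps$.

If there is no nested pair, $\le$ is an equivalence. Then $[s,n]$ is determined by $\delta(s)$ and the set of states reached by the strings of $L_n$ equivalent to $s$. So $G_N$ has at most $|Q|2^{|Q|}$ states. There are finitely many automata of this size, and hence $L^\uparrow$ is regular. Each of them can be tested in exponential space by inclusion checks.
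\end{IEEEproof}

\begin{remark}
Suppose that types depend only on events, and that the supervisor sees only a set $\Sigma_s$ containing all observable and all controllable events. The positive results then apply to the observer of $G$ with respect to $\Sigma_s$, marked by the estimates that meet $Q_J$ and $Q_K$. This covers a supervisor that reads the sensors before they are attacked and controls only events that it reads.
\end{remark}

\section{Control under attacks with forks}\label{s5}

\subsection{Rule systems}

Both lower bounds use the following way of programming a DES. A \emph{cell} is a word of types in which a fixed secure event $\#$ follows each type from $\B$ and occurs nowhere else. The types from $\B$ are its \emph{slots}. For a word $d$ of cells, define $\Phi^a(d)$ by (\ref{phi}), and let $\langle d\rangle$ be the Cartesian product of its slots. A set $D$ \emph{covers} $d$ if $\Phi^a(d)\subseteq\Phi^a(D)$.

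Words with different sequences of secure events have no common observation. Moreover, $O^*BO^*\cap(\Delta\cup\{\eps\})=B$ for $B\in\B$. Hence $D$ covers $d$ if and only if
\begin{equation}\label{cover}
\langle d\rangle\subseteq\textstyle\bigcup_{d'}\langle d'\rangle,
\end{equation}
where $d'$ ranges over the words of $D$ that have the same sequence of secure events as $d$.

Fix finitely many cells and finitely many \emph{flags} $?_v$, each indexed by a word $v$ of cells. A \emph{rule} is a word of cells and flags. Its \emph{head} is obtained by erasing the flags. Each occurrence of $?_v$ gives a \emph{demand} $xv$, where $x$ is the word of cells preceding that occurrence. A \emph{rule system} is a regular set of rules. A word $d$ is \emph{viable} if there is a set $S$ of rules of the system whose heads cover $d$ and all demands of $S$.

\begin{lemma}\label{plant}
From a rule system and a word $d$, one can construct a DES under $\A$ that has a solution if and only if $d$ is viable. If $S$ can be chosen finite, the DES has a finite solution.
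\end{lemma}

\begin{IEEEproof}
Take a deterministic automaton for the rules, and let $Q_K$ be its accepting states. Replace each of its transitions by a path that begins with a new controllable unobservable event. All other events will be uncontrollable.

For a cell, the path continues with transitions of the required types. For a flag $?_v$, it branches on two unobservable events. One branch goes to the original target. The other spells $v$ and ends in a new state, which has no outgoing transitions and is put in $Q_J$. The initial state of the DES branches in the same way, to the initial state of the automaton and to a path that spells $d$.

Strings of $K$ correspond to rules and have the observations of their heads. Given a solution $L$, let $S$ be the rules whose strings lie in $L$. Prefix closure and controllability force $L\cap J$ to contain strings spelling $d$ and all demands of $S$. So $d$ is viable. Conversely, given $S$, take the least prefix-closed controllable language containing $\eps$ and the strings of $S$. Its strings in $J$ spell only $d$ and demands of $S$, so it is a solution.
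\end{IEEEproof}

\begin{remark}
The types in this DES can be made to depend only on events. One can also arrange that $Q_K=Q\setminus Q_J$, as in current-state opacity. Add a new uncontrollable secure event leading from $Q_J$ to one new state and from $Q_K$ to another, and make the former the only secret state. The hardness results of Theorem \ref{main} therefore hold under both restrictions.
\end{remark}

\subsection{Simulation of queue machines}

\begin{IEEEproof}[Proof of Theorem \ref{main}, part 2]
Take a fork with $k$ minimal. There are $a\in B\cap B_1$ outside $B_2\cup\dots\cup B_k$ and $b\in B\setminus B_1$. We construct products of slots $U,V,E_2,\dots,E_k$, with $E=\bigcup_lE_l$, such that $U\subseteq V\cup E$ and there are
$$x\in(U\cap V)\setminus E,\qquad y\in U\setminus V,\qquad z\in V\setminus U.$$
If $B_1\not\subseteq B$, take $U=B$, $V=B_1$ and $E_l=B_l$. Otherwise take $U=B\times B_1$, $V=B_1\times B$ and $E_l=B_l\times B_1$, with $x=(a,a)$, $y=(b,a)$ and $z=(a,b)$.

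Consider a deterministic queue machine with a nonempty initial queue. In state $p$ it removes the first letter of the queue. It then accepts, rejects, or changes state and appends a nonempty word. Such machines simulate Turing machines, so no algorithm separates those that accept from those that reject.

For each queue letter and each of the marks $U,V,E_l$, form a cell consisting of a secure event for the letter followed by the slots of the mark. Suppose that after $i$ steps the machine is in state $p$, and that $u=u_1\cdots u_n$ is everything that has entered the queue. Then $n>i$. Encode this configuration by $u$ with marks $V^iU^{n-i}$, followed by a secure event $[p,i\bmod2]$.

There are two kinds of rules. Their heads consist of a marked word $u$ followed by $[p,e]$.
\begin{itemize}
\item An \emph{escape rule} has marks $V^jE_lU^{n-j-1}$ with $j\equiv e\pmod2$. It has no demand.
\item A \emph{step rule} has marks $V^jU^{n-j}$ with $j\ge1$ and $j\not\equiv e\pmod 2$, and the machine must not reject on $(p,u_j)$. If it accepts, there is no demand. If it moves to $p'$ and appends $w$, the demand is $uw$ with marks $V^jU^{n+|w|-j}$, followed by $[p',j\bmod2]$.
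\end{itemize}
The demand needs just one flag before the last event, and the set of rules is regular. Let $d$ encode the initial configuration.

Suppose that the machine accepts. Since $U\subseteq V\cup E$, its configuration after $i$ steps is covered by the step rule with $j=i+1$ and the escape rules with $j=i$. So there is a finite solution.

Now let $S$ witness that $d$ is viable, and suppose that its heads cover the configuration after $i$ steps. In (\ref{cover}), consider the tuple
$$x^{i-1}\,z\,x\,y^{n-i-1},$$
or $x\,y^{n-1}$ if $i=0$. An escape head containing it has $j\equiv i\pmod2$. Since $x\notin E$, and $j=i-1$ has the wrong parity, we get $j\ge i+2$. This contradicts $y\notin V$. A step head containing it has $j\ge i$ because $z\notin U$, and $j\le i+1$ because $y\notin V$. By parity, $j=i+1$.

Thus the machine does not reject at this step. Either it accepts, or its next configuration is a demand of $S$. By induction, a rejecting machine gives a DES with no solution. Both assertions follow.
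\end{IEEEproof}

\section{Complexity under attacks with nested pairs}\label{s6}

Let $B\subsetneq B'$ be a nested pair. Any finite poset $\Pi$ embeds in a Boolean cube, so its elements can be represented by sequences of slots $B$ and $B'$. For an alphabet $\Omega$ of secure events, we thus regard $\Omega\times\Pi$ as a set of cells, with $(a,p)\le(a,p')$ if $p\le p'$. Further secure events, called \emph{names}, are cells comparable only with themselves. Words of cells are ordered letter by letter.

In (\ref{cover}), choose an element of $B'\setminus B$ in every slot $B'$. This shows that a set covers $d$ if and only if one of its words lies above $d$. Consequently, $d$ is viable if and only if it lies below the head of a rule whose demands are all viable.

\subsection{Checkable languages}

Consider rule systems in which $\Pi$ has a least element $0$, all flags are indexed by names, and all heads and demands consist of a word over $\Omega\times\Pi$ followed by a name. For $z\in\Omega^*$, let $z^0$ be $z$ with all marks $0$. A language $\Lambda\subseteq\Omega^*$ is \emph{checkable} if there are such a system and a name $R$ for which
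$$z\in\Lambda\iff z^0R\text{ is viable}.$$
A word over a product alphabet is viewed as having several tracks. Let $\Box\Lambda$ be the set of words all of whose prefixes lie in $\Lambda$.

\begin{lemma}\label{check}
Regular languages are checkable. Checkable languages are effectively closed under union, intersection, $\Box$, adding an unconstrained track, and projecting away a track.

The following language $\mathrm{Sub}$ is also checkable. Its words have some positions labeled so as to spell a word $u$, and some positions to the right of all these labeled so as to spell a word $w$, where $w$ is a subword of $u$.
\end{lemma}

\begin{IEEEproof}
For a regular $\Lambda$, use the heads $z^0R$ with $z\in\Lambda$, and no demands. For two systems with names $R_1,R_2$, make their sets of names disjoint and glue their posets at $0$. Add rules with head $z^0R$ that demand both $z^0R_1$ and $z^0R_2$ (intersection), or one of them (union). For $\Box$, add rules with head $z^0R'$ that demand $y^0R$ for every prefix $y$ of $z$. An added track is ignored by the rules.

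To project $\Omega\times\Omega'$ to $\Omega$, use the poset $\Omega'\times\Pi$, with $\Omega'$ ordered by equality, and adjoin a new least element $0'$. Add rules with head $x^0R'$ and demand $x^0R$ for $x\in(\Omega\times\Omega')^*$. The word $z^{0'}R'$ lies below this head exactly when $x$ projects to $z$.

For $\mathrm{Sub}$, take $\Pi=\{0<1<2\}$, with nonzero marks allowed only on $u$. All heads are required to have the stated format, with $u$ before $w$.
\begin{itemize}
\item A head $z^0R$ demands the prefix ending at the last position of $w$, followed by $R_1$. If $w$ is empty, there is no demand.
\item A head $xR_1$ is allowed if $x$ ends at a position of $w$, the marks of $u$ are in $0^*12^*$, and the letter marked $1$ equals the last letter of $w$. It demands $xR_2$.
\item A head $xR_2$ is allowed if the marks of $u$ are in $0^*2^*$. It demands the prefix ending at the preceding position of $w$, followed by $R_1$, if there is such a position.
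\end{itemize}
Marks can only increase from a demand to its cover. So the successive positions marked $1$ move strictly to the left and give an embedding of $w$ in $u$. Conversely, every embedding can be followed in this way.
\end{IEEEproof}

A checkable condition may therefore guess subsequences and test regular properties of them. It may require a later subsequence to be a subword of an earlier one, or to be no longer than it. It may also impose a checkable condition on all prefixes that end at selected positions. It may not, for instance, bound an earlier length by a later one.

\begin{lemma}\label{drive}
For a checkable $\Lambda$, one can construct a DES under $\A$ that has a solution if and only if some infinite word has all its prefixes in $\Lambda$.
\end{lemma}

\begin{IEEEproof}
For $z\in\Omega^*$ and $a\in\Omega$, add a rule with head $z^0R_\infty$ and demands $z^0R$ and $(za)^0R_\infty$. Apply Lemma \ref{plant} with $d=R_\infty$.
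\end{IEEEproof}

\subsection{Comparing ordinals}

Fix $k$. The only $(k+1)$-\emph{code} is the empty word. For $i\le k$, an $i$-code is a word $i\,w_1\cdots i\,w_r$, where $r\ge0$ and $w_1\ge\dots\ge w_r$ are $(i+1)$-codes. In the rest of this section, codes are ordered lexicographically, with a proper prefix being smaller.

This is also the lexicographic order on the sequences $(w_1,\dots,w_r)$. Reading a code as $\omega^{w_1}+\dots+\omega^{w_r}$ thus identifies the $1$-codes, simply called codes, with the ordinals below $\omega_k$. The length $|\alpha|$ counts the occurrences of $\omega$ in the Cantor normal form of $\alpha$. A prefix of a code is a code. These words are the canonical level sequences of forests, and Lemma \ref{pred} below is a variant of their generation rule \cite{bh}.

\begin{lemma}\label{compare}
Let $u$ and $w$ be selected subsequences, with $u$ entirely before $w$. There are checkable conditions that are equivalent to $w<u$ and to $w\le u$ whenever $u$ and $w$ are $i$-codes. It is checkable that a selected subsequence is an $i$-code.
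\end{lemma}

\begin{IEEEproof}
We use downward induction on $i$, the case $i=k+1$ being trivial. Let $w=i\,w_1\cdots i\,w_r$ and $u=i\,u_1\cdots i\,u_n$. Then $w<u$ if and only if there is $p\le n$ such that, for every $j\le r$,
\begin{equation}\label{less}
w_j<u_p\quad\text{or}\quad(\exists p')\ j\le p'<p\ \wedge\ w_j\le u_{p'}.
\end{equation}
For necessity, let $p$ be the first index at which the two sequences differ. For sufficiency, (\ref{less}) gives $w_j\le u_j$ for $j<p$, and $w_p<u_p$ if $p\le r$. Similarly, $w\le u$ if and only if either $w<u$, or for each $j$ there is $p'\ge j$ with $w_j\le u_{p'}$.

Guess $p$ on a track. Express ``for every $j$'' by $\Box$, applied to the prefixes that end at the last position of a factor $i\,w_j$. In such a prefix, guess $p'$. The condition $p'<p$ is regular. The condition $j\le p'$ bounds a later number of letters $i$ by an earlier one. The remaining comparisons are checkable by induction.

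To check that $w$ is an $i$-code, test its format and apply $\Box$ in the same way. Require that each $w_j$ is an $(i+1)$-code and that $w_j\le w_{j-1}$ for $j>1$.
\end{IEEEproof}

For a nonempty code $\alpha$, let $\pred_n(\alpha)$ be the largest code below $\alpha$ of length at most $n$. It is nondecreasing in both $n$ and $\alpha$. If $\alpha=x1$, then $x$ is the immediate predecessor of $\alpha$. Otherwise we can write
\begin{equation}\label{limit}
\alpha=x\,i\,b\,(i+1),
\end{equation}
where all letters of $b$ exceed $i$.

\begin{lemma}\label{pred}
In case (\ref{limit}), the words $x(ib)^r$ are codes, and $\pred_n(\alpha)$ is the prefix of length $n$ of $x\,ib\,ib\cdots$. Suppose that
$$\gamma=x\,(ib_1)\cdots(ib_r)\,(ib)$$
is a code, where $r\ge0$ and all letters of the $b_j$ exceed $i$. Then every prefix of $\gamma$ of length at least $n$ is at least $\pred_n(\alpha)$.
\end{lemma}

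\begin{IEEEproof}
Replacing the last exponent $b(i+1)$ by copies of the smaller exponent $b$ makes all enclosing terms smaller. So each $x(ib)^r$ is a code, and it is below $\alpha$.

Let $\eta<\alpha$ be a code. If $\eta$ does not begin with $xib$, then $\eta<xib$. If it does, the next letter, if any, is at most $i$, and the exponents that follow $b$ in the same sum are at most $b$. In both cases $\eta\le x\,ib\,ib\cdots$. Truncation preserves this inequality, which proves the formula for $\pred_n(\alpha)$.

Since $\gamma$ is a code, $b_1\ge\dots\ge b_r\ge b$. If all $b_j$ equal $b$, the formula gives the last claim. Otherwise $b_1\ge b(i+1)$, so $\gamma\ge\alpha>\pred_n(\alpha)$, and we truncate again.
\end{IEEEproof}

We can now certify that $\pred_n(\alpha)\le\beta$ for a code $\beta$ written earlier. If $\alpha=x1$, the \emph{certificate} is $\alpha$ itself, and we check $x\le\beta$. In case (\ref{limit}), the certificate is $\gamma\,(i+1)$ with the factor $(ib_1)\cdots(ib_r)$ highlighted, so that $\alpha$ is the unhighlighted subsequence. We check that $\gamma$ is a code and that some prefix of $\gamma$ of length at least $n$ is at most $\beta$.

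These conditions are checkable if $n$ is given by the length of a later part of the word. They imply $\pred_n(\alpha)\le\beta$. If $|\alpha|\le n$ and $\beta=\pred_n(\alpha)$, a certificate of length at most $2n$ exists: in case (\ref{limit}), take all $b_j=b$ and $r$ minimal with $|\gamma|\ge n$.

\subsection{The lower bound}

Let $m\ge2$, $k=m+1$, $\kappa=2m+24$ and $n_0=5\kappa+3$. Define
$$g_0=\omega_m+\omega^2,\qquad g_{t+1}=\pred_{n_0+t+1}(g_t),$$
and let $\ell$ be the index with $g_\ell=0$. By monotonicity, a descending sequence $g_0=\alpha_0>\alpha_1>\cdots$ with $|\alpha_t|\le n_0+t$ satisfies $\alpha_t\le g_t$. It therefore has at most $\ell$ steps. The next proof is a version of Friedman's device for slowing down descending sequences \cite{smith}.

\begin{lemma}\label{long}
We have $\ell\ge2h(m)$.
\end{lemma}

\begin{IEEEproof}
Let $\omega_m=\beta_0>\dots>\beta_r=0$ be the ordinals met in evaluating $H^{\omega_m}(m)$. Then $h(m)\le m+r$ and $|\beta_{j+1}|\le(m+j+1)|\beta_j|$. Hence $|\beta_j|\le\kappa_j$, where $\kappa_j=\kappa^{2^j}$. Put $\hat\beta_j=\omega^3\beta_j+\omega^2$. Then $\hat\beta_0=g_0$ and $|\hat\beta_j|\le4\kappa_j+3$.

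We build a descending sequence with $|\alpha_t|\le n_0+t$. Call $n_0+t-|\alpha_t|$ its room. Suppose that it reaches $\hat\beta_j$ with room at least $\kappa_j$, as it does for $j=0$. Replace the final $\omega^2$ by $\omega\cdot(\kappa_j/2)$. Then repeatedly replace the last $\omega$ by the largest integer allowed, and count that integer down to zero. Each round takes at least four steps and changes the room from $\rho$ to $2\rho+6$.

We arrive at $\omega^3\beta_j$ with room at least $2^{\kappa_j/2}$. Since $\kappa_j\ge24$, this is at least $5\kappa_j^2+3=5\kappa_{j+1}+3$. If $j<r$, we can therefore step down to $\hat\beta_{j+1}$ with room at least $\kappa_{j+1}$. Altogether there are at least $\kappa(r+1)\ge2(m+r)$ steps.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}, part 1b]
Let $M$ be a deterministic Turing machine that halts on a blank one-sided tape within $h(m)$ steps. After increasing $m$, we may assume that it erases the tape and returns to the first square before halting. A halting configuration is regarded as its own successor.

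We describe infinite words that consist of \emph{blocks}, possibly followed by an infinite tail of a special letter. A block has two fields, each closed by a separator. One is a tape holding a configuration of $M$, and the other holds a code. We write $(\alpha,n)$ for a block with code $\alpha$ and tape length $n$. The conditions are as follows.
\begin{enumerate}
\item[(C1)] The word begins with \emph{ascending} blocks, the first being $(g_0,n_0)$. In these, the tape comes first and holds the initial configuration. They continue until one has the empty code. They are followed by \emph{descending} blocks, in which the code field comes first. The tail may begin only after a descending block $(g_0,n_0)$ with an accepting tape.
\item[(C2)] Every field after the first block, finished or not, is at most twice as long as the last tape before it.
\item[(C3)] If a finished ascending block $(\alpha',n')$ follows $(\alpha,n)$, then $\alpha'$ is a code, $\alpha'<\alpha$ and $|\alpha'|\le n'\le n+1$.
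\item[(C4)] If a finished descending block $(\alpha',n')$ follows $(\alpha,n)$, then $\alpha'$ is a nonempty code, and its field is a certificate for $\pred_{n'+1}(\alpha')\le\alpha$. Its tape is the successor of a configuration $c$ of length $n'$ such that $c$ followed by one blank is a subword of the previous tape.
\end{enumerate}
Condition (C1) is regular on finite prefixes. The others are checkable for the last field or block, by Lemmas \ref{check} and \ref{compare}. In (C4), $c$ is guessed on a track over the new tape. Lemma \ref{drive} gives a DES that has a solution exactly when an infinite word satisfies (C1)--(C4). The construction is primitive recursive in $M$ and $m$. We show that such a word exists if and only if $M$ accepts.

Suppose that $M$ accepts. Use the ascending blocks $(g_t,n_0+t)$ for $t=0,\dots,\ell$, and then the descending blocks $(g_t,n_0+t)$ for $t=\ell-1,\dots,0$. At each descending block, perform one step of $M$ and drop a final blank. By Lemma \ref{long}, the computation fits on the shrinking tape and halts in time. Certificates of the length allowed by (C2) exist, as noted above.

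Conversely, take a word satisfying the conditions. All its fields are finite by (C2). By (C3), there are at most $\ell$ ascending steps, so the last ascending tape has length at most $n_0+\ell$. By (C4), each descending step shortens the tape. So the tail is reached.

List the blocks backwards, from the last descending one to the last ascending one, as $(\beta_0,m_0),\dots,(\beta_r,m_r)$. Then $(\beta_0,m_0)=(g_0,n_0)$ and $\beta_r=0$, and
$$m_{t+1}\ge m_t+1,\qquad\beta_{t+1}\ge\pred_{m_t+1}(\beta_t).$$
By monotonicity, $\beta_t\ge g_t$ for $t\le\min(r,\ell)$. Hence $r\ge\ell$. Since $m_r\le n_0+\ell$, every descending step shortens the tape by exactly one square. All subword relations in (C4) are therefore equalities. The tapes form the computation of $M$, and $M$ accepts. This proves $\Fz$-hardness.

For non-regularity, apply Lemma \ref{plant} to the system for $\mathrm{Sub}$ with $d=R$, which is viable. The string of the rule with head $z^0R$ lies in $L^\uparrow$ if and only if $z\in\mathrm{Sub}$. This string is computed from $z$ by a finite transducer, and $\mathrm{Sub}$ is not regular. So $L^\uparrow$ is not regular.
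\end{IEEEproof}

Finally, decidability in case 1b is lost if nonblockingness is required. A solution $L$ is \emph{nonblocking} if each of its strings extends within $L$ to a string that reaches a given set of marked states. The proof uses Mayr's restarting argument for lossy machines \cite{mayr}.

\begin{proposition}
If $\A$ has a nested pair, the existence of a nonblocking solution is undecidable.
\end{proposition}

\begin{IEEEproof}
Give the configurations of a Turing machine $M$ a unary clock on a second track. An accepting configuration is followed by the initial configuration of the same length, with a full clock. Every other step uses up one unit of the clock and is impossible if the clock is empty.

Consider words made of tapes closed by separators, with an arbitrary first tape. Each later tape, finished or not, must be no longer than the previous one. When finished, it must be the successor of a configuration that is a subword of the previous one. These conditions are checkable.

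In an infinite word of this kind that contains a separator, the tape lengths are eventually constant. From then on the simulation is exact. The clock forces infinitely many restarts, so $M$ accepts the blank tape. Conversely, if $M$ accepts, a long enough first tape gives such a word.

In the DES of Lemma \ref{drive}, replace the path that spells $d$ by a state with controllable loops that spell tape letters with mark $0$. Give this state a controllable exit that spells a separator with mark $0$ and then $R_\infty$, and ends in $Q_J$. Mark all states except this one and those on its loops. A nonblocking solution must contain an exit, and it exists exactly when $z^0R_\infty$ is viable for some finished first tape $z$. This holds if and only if $M$ accepts.
\end{IEEEproof}

\section{Conclusion}\label{s7}

We classified the enforcement of strong $W$-$CA$-opacity by a known, fully observing supervisor for all edit attacks, in systems that may have secure events. (1) The problem is decidable exactly when the attack has no fork, and finite-state supervisors then suffice. (2) Without forks, it is decidable in exponential space if there is no nested pair, and it is $\Fz$-hard otherwise. (3) With a nested pair, the nonblocking problem is undecidable.

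We have not determined the exact complexity in the middle case. We have also not treated arbitrary regular attack languages, or control for the $N$-$CA$-opacities of \cite{source}, where the user is unaware of the attack.

\begin{thebibliography}{99}
\bibitem{lin} F. Lin, ``Opacity of discrete event systems and its applications,'' \emph{Automatica}, vol. 47, pp. 496--503, 2011.
\bibitem{source} S. Zheng, Y. Liu, S. Shu, and F. Lin, ``Opacity of discrete event systems under sensor attacks,'' arXiv:2611.13053, 2026.
\bibitem{alter} S. Zheng, S. Shu, and F. Lin, ``Modeling and control of discrete-event systems under joint sensor--actuator cyberattacks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 11, pp. 782--794, 2024.
\bibitem{yang} J. Yang, W. Deng, D. Qiu, and C. Jiang, ``Opacity of networked discrete event systems,'' \emph{Inf. Sci.}, vol. 543, pp. 328--344, 2021.
\bibitem{tong} Y. Tong, Z. Li, C. Seatzu, and A. Giua, ``Current-state opacity enforcement in discrete event systems under incomparable observations,'' \emph{Discrete Event Dyn. Syst.}, vol. 28, pp. 161--182, 2018.
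\bibitem{ddm} J. Dubreil, P. Darondeau, and H. Marchand, ``Supervisory control for opacity,'' \emph{IEEE Trans. Autom. Control}, vol. 55, pp. 1089--1100, 2010.
\bibitem{badouel} E. Badouel, M. Bednarczyk, A. Borzyszkowski, B. Caillaud, and P. Darondeau, ``Concurrent secrets,'' \emph{Discrete Event Dyn. Syst.}, vol. 17, pp. 425--446, 2007.
\bibitem{bmp} L. Bozzelli, B. Maubert, and S. Pinchinat, ``Uniform strategies, rational relations and jumping automata,'' \emph{Inf. Comput.}, vol. 242, pp. 80--107, 2015.
\bibitem{cui} B. Cui, Z. Ma, A. Giua, and X. Yin, ``Opacity enforcing supervisory control with a priori unknown supervisors,'' arXiv:2604.04070, 2026.
\bibitem{laver} R. Laver, ``On Fra\"iss\'e's order type conjecture,'' \emph{Ann. of Math.}, vol. 93, pp. 89--111, 1971.
\bibitem{gabelaia} D. Gabelaia, A. Kurucz, F. Wolter, and M. Zakharyaschev, ``Non-primitive recursive decidability of products of modal logics with expanding domains,'' \emph{Ann. Pure Appl. Logic}, vol. 142, pp. 245--268, 2006.
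\bibitem{hss} C. Haase, S. Schmitz, and P. Schnoebelen, ``The power of priority channel systems,'' \emph{Log. Methods Comput. Sci.}, vol. 10, no. 4, 2014.
\bibitem{cl} C. G. Cassandras and S. Lafortune, \emph{Introduction to Discrete Event Systems}, 3rd ed. Springer, 2021.
\bibitem{higman} G. Higman, ``Ordering by divisibility in abstract algebras,'' \emph{Proc. London Math. Soc.}, ser. 3, vol. 2, pp. 326--336, 1952.
\bibitem{schmitz} S. Schmitz, ``Complexity hierarchies beyond Elementary,'' \emph{ACM Trans. Comput. Theory}, vol. 8, no. 1, 2016.
\bibitem{fw} M. Fairtlough and S. S. Wainer, ``Hierarchies of provably recursive functions,'' in \emph{Handbook of Proof Theory}. Elsevier, 1998, pp. 149--207.
\bibitem{bh} T. Beyer and S. M. Hedetniemi, ``Constant time generation of rooted trees,'' \emph{SIAM J. Comput.}, vol. 9, pp. 706--712, 1980.
\bibitem{smith} R. L. Smith, ``The consistency strengths of some finite forms of the Higman and Kruskal theorems,'' in \emph{Harvey Friedman's Research on the Foundations of Mathematics}. North-Holland, 1985, pp. 119--136.
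\bibitem{mayr} R. Mayr, ``Undecidable problems in unreliable computations,'' \emph{Theor. Comput. Sci.}, vol. 297, pp. 337--354, 2003.
\end{thebibliography}

\end{document}
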